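\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Quickest Anomaly Detection with Growing Numbers\\ of Cells, Probes and Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known number $L$ of anomalous processes must be identified among $M$ processes, of which $K$ can be observed at a time. The minimal expected detection time is known to first order when $M$, $K$ and $L$ are fixed and the error probability $\eps$ vanishes. We determine it to first order, with the exact constant, for every joint scaling of $M$, $K$, $L$ and $\eps\to0$. We assume a uniform prior and independent observations from two fixed, known distributions with finite, positive Kullback--Leibler divergences in both directions. For one anomaly the answer is a sum of two explicit terms. Once $M$ exceeds a constant set by the two distributions, it is attained uniformly in $M$ and $K$ by the deterministic selection rule of Cohen and Zhao, stopped at a posterior threshold. The randomized Chernoff test, which is also asymptotically optimal for fixed $M$, can need order $(\log M)^2$ rounds where order $\log M$ suffices. For several anomalies the answer is explicit when $K$ and $L$ are $o(M)$, and is otherwise the value of a finite-dimensional scheduling problem.
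\end{abstract}

\begin{IEEEkeywords}
Sequential detection, anomaly detection, active hypothesis testing, reliability function, makespan scheduling.
\end{IEEEkeywords}

\section{Introduction}

Among $M$ cells, $L$ contain a target. In each round a decision maker probes $K$ cells. A probed cell returns a sample from a distribution $g$ if it contains a target, and from $f$ otherwise. The decision maker chooses the cells adaptively, decides when to stop, and must name the set of targets with error probability at most $\eps$. We ask for the smallest expected number of rounds, denoted by $T^*$.

This is the model of Cohen and Zhao~\cite{CZ}. In its applications, such as network monitoring and spectrum scanning, the number of cells is often far larger than $\log(1/\eps)$, and many probes work in parallel. We therefore let all four parameters vary together.

\subsection{Active Hypothesis Testing with Many Hypotheses}

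Chernoff's theory~\cite{Chernoff} fixes the hypotheses and the experiments and lets $\eps\to0$. In this limit, \cite{CZ} shows that $T^*\sim\log(1/\eps)/I^*(M,K,L)$ for an explicit rate $I^*$. For one target, both the Chernoff test and a deterministic policy, called DGF, attain this value. Simulations in~\cite{CZ} favor DGF, and an analogy with makespan scheduling is offered there as the reason.

This limit measures only the time needed to confirm a correct guess. With many cells, two more costs appear. The targets must first be found, and a target whose early samples look normal is hidden among many normal cells. Also, some cells need far more samples than the average, and each can receive only one sample per round. Both costs can be of first order, and policies that are equivalent for fixed $M$ can then perform very differently.

\subsection{Main Results}

We assume throughout that $L$ is known, the prior is uniform, and $f,g$ are fixed and known, with $D_0=D(f\|g)$ and $D_1=D(g\|f)$ finite and positive. No other moment condition is used.

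For one target and $M\ge1+D_0/D_1$, Theorem~\ref{th:one} shows that as $\eps\to0$, uniformly in $M$ and $K$,
\begin{equation}\label{eq:T1}
T^*\sim T_1(M,K,\eps)\triangleq\kappa_1\frac MK+
\inf_{0<s\le1}\frac{\log(1/\eps)+s^{-1}\log M}
{D_1+\min\left\{\frac{K-1}{M-1}D_0,\ \frac{\psi_0(s)}s\right\}} .
\end{equation}
Here $\psi_0(s)=-\log\int f^{1-s}g^s$, and $\kappa_1$ is a renewal constant of the pair $(f,g)$. The DGF selection rule attains~\eqref{eq:T1} when it is stopped at a posterior threshold. Theorem~\ref{th:chernoff} shows that the Chernoff test can be slower by an unbounded factor. The advantage observed in~\cite{CZ} thus becomes a first-order effect in large systems.

For $L\le M/2$ targets there are two regimes. If $K$ and $L$ are both $o(M)$, Theorem~\ref{th:sparse} gives
\[
T^*\sim\kappa_L\frac MK+\max\Big\{1,\frac LK\Big\}\frac{\log(M/\eps)}{D_1}.
\]
If $K$ or $L$ is of order $M$, Theorem~\ref{th:dense} gives $T^*$ through a makespan formula. Exchanging $f$ and $g$ covers $L>M/2$. Every sequence of parameters with $\eps\to0$ has a subsequence to which one of these two theorems applies.

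\subsection{Related Work}

For fixed $M$, first-order optimality is known for general controlled sensing~\cite{NAV}. It is also known for anomaly search with heterogeneous cells~\cite{HCZ}, switching costs~\cite{LC}, bounds on the number of targets~\cite{TF,TF2}, and composite hypotheses~\cite{TFM}. The case $K=M$ is sequential multiple testing~\cite{SF}, for which second-order results were recently obtained~\cite{LS}. Naghshvar and Javidi~\cite{NJ} let the number of hypotheses grow and bounded the tradeoff between information acquisition rate and reliability in general active testing. Equation~\eqref{eq:rel} below determines this tradeoff for single-target search when a fixed fraction of the cells can be probed.

The closest results for large $M$ use one probe or count samples rather than rounds. For Wiener processes with $K=L=1$, Posner and Rumsey~\cite{PR} and Zigangirov~\cite{Zig} computed the mean time of probing the most likely cell. Simchi, Kochman and Sabag~\cite{SKS} recently proved this rule exactly optimal under the uniform prior. Its mean time has the form of~\eqref{eq:T1} with $K=1$. Malloy and Nowak~\cite{MN} identified $(\log L)/D_0$ samples per cell as the threshold for sparse recovery by coordinatewise procedures, and Castro~\cite{Castro} proved lower bounds for general adaptive sensing in Gaussian noise. That threshold is the behavior of $\kappa_L$ as $L\to\infty$. Search over an infinite supply of independent cells was solved in~\cite{Lai}. To our knowledge, the first-order detection time was not known for general $f,g$ with a growing number of cells and parallel probes.

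Several ideas are borrowed. The stopping rule is that of~\cite{BV}. The charge per sample in Lemma~\ref{lem:search} follows the fair-charge view of the Gittins index~\cite{Weber}. Lemma~\ref{lem:rem} is the standard lower bound for the random energy model~\cite{Derrida}. The formula in Theorem~\ref{th:dense} has the form of Hu's makespan bound~\cite{Hu}, and the suggestion to treat the search as a scheduling problem is due to~\cite{CZ}.

\subsection{Organization}

Section~\ref{sec:model} states the problem. Section~\ref{sec:one} treats one target and compares DGF with the Chernoff test. Section~\ref{sec:many} treats several targets, Section~\ref{sec:ex} evaluates the formulas in examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{System Model}

The set $\Theta$ of targets is uniform over the $L$-subsets of $\{1,\dots,M\}$, where $1\le L\le M/2$. There are $N=M-L$ normal cells. In each round $K$ distinct cells are probed, $1\le K\le M$. Given $\Theta$, the samples are independent, with density $g$ in $\Theta$ and $f$ outside it. A policy consists of a causal selection rule, a stopping time $\tau$ and a declared set $\widehat\Theta$. It may be randomized. We write $\Prb_0$ for the auxiliary law under which all cells are normal.

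\subsection{Objective}

We study
\[
T^*=T^*(M,K,L,\eps)=\inf\{\E\tau:\ P_e\triangleq\Prb(\widehat\Theta\ne\Theta)\le\eps\}.
\]
Relabeling the cells at random shows that $T^*$ is unchanged if both the error probability and the expected time are taken in the worst case over $\Theta$. Limits are along sequences of $(M,K,L,\eps)$ with $\eps\to0$ and $f,g$ fixed.

\subsection{Notations}

Put $A=\log(M/\eps)$. The \emph{score} $S_j(n)$ of cell $j$ is the sum of the log-likelihood ratios $\ell=\log(g/f)$ of its samples in the first $n$ rounds. For $0\le s\le1$ let
\[
\psi_0(s)=-\log\E_fe^{s\ell},\qquad
\psi_1(s)=-\log\E_ge^{-s\ell}=\psi_0(1-s).
\]
These functions are strictly concave, and $\psi_i(s)/s$ decreases from $D_i$ to $0$ on $(0,1]$.

Let $X$ and $Y$ be random walks from $0$ whose steps are distributed as $\ell$ under $f$ and under $g$, respectively. Define
\[
\sigma(y)=\min\{k\ge0:X_k<-y\},\quad
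\nu(y)=\min\{k\ge0:Y_k\ge y\},\quad
V=-\min_{k\ge0}Y_k .
\]
The depth to which the normal cells can be driven with $x$ samples per cell is
\[
v(x)=\min\{y\ge0:\E\sigma(y)\ge x\},\qquad x\ge0 .
\]
Let $G$ be the distribution function on $[0,\infty)$ with density $\gamma e^{-v(x)}$, where $\gamma$ is the normalizing constant. The \emph{search constant} is
\[
\kappa_L=\int_0^\infty\big(1-G(x)^L\big)\,dx .
\]
Roughly, $G(x)$ is the best probability of finding a given target with $x$ samples per cell. By Lemma~\ref{lem:kappa}, $0<\kappa_L<\infty$, and $\kappa_L\sim(\log L)/D_0$ as $L\to\infty$.

\section{The DGF Policy with Many Cells}\label{sec:one}

\subsection{The Policy}

Let $L=1$. If $M\ge1+D_0/D_1$, the DGF selection rule of~\cite{CZ} probes the $K$ cells with the highest scores. We break ties in favor of the smaller label. The stopping rule of~\cite{CZ} compares the two highest scores. With many cells the combined weight of all rivals matters, so we use instead
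\[
\tau_{\rm DGF}=\min\Big\{n:\ \max_je^{S_j(n)}\ge(1-\eps)\sum_je^{S_j(n)}\Big\}
\]
and declare the leading cell. Its posterior probability is at least $1-\eps$, so $P_e\le\eps$.

\subsection{Performance Analysis}

\begin{theorem}[uniform optimality of DGF]\label{th:one}
Let $L=1$. As $\eps\to0$, uniformly over $M\ge1+D_0/D_1$ and $1\le K\le M$,
\[
\E\tau_{\rm DGF}\ \sim\ T_1(M,K,\eps)\ \sim\ T^* .
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:one}. In outline, the target is left unprobed in at most $\kappa_1M/K$ rounds on average, and its score otherwise grows at rate $D_1$. The scores of unprobed cells lie below a level that falls at rate $\frac{K-1}{M-1}D_0$. A normal cell above this level is probed in every round, so its $s$th exponential moment decays at rate $\psi_0(s)$. Summing these moments over the cells gives the second term of~\eqref{eq:T1}. The matching lower bound follows from Theorems~\ref{th:sparse} and~\ref{th:dense}.
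\end{IEEEproof}

The finitely many smaller values of $M$ fall under~\cite{CZ} and Theorem~\ref{th:dense}. In the same range of $M$ as Theorem~\ref{th:one}, the Bayes risk $P_e+c\,\E\tau$ used in~\cite{CZ} has minimum asymptotic to $cT_1(M,K,c)$, provided that this quantity and $c$ tend to zero. Indeed, DGF with $\eps=c$ attains this value. A policy with smaller risk has $P_e\le cT_1$, and replacing $\eps=c$ by $\eps=cT_1$ lowers~\eqref{eq:T1} by at most $(\log T_1)/D_1$.

Now let $K/M\to\rho\in(0,1]$ and $\log M\sim nR$, where $0<R<D_1$. By Theorem~\ref{th:one}, the best error exponent attainable in expected time $(1+o(1))n$ is
\begin{equation}\label{eq:rel}
E(R)=\max_{0<s\le1}\Big[D_1+\min\Big\{\rho D_0,\frac{\psi_0(s)}s\Big\}-\frac Rs\Big].
\end{equation}
For $\rho<1$, let $s_\rho$ solve $\psi_0(s)/s=\rho D_0$. Differentiation shows that $E(R)$ is a line of slope $-1/s_\rho$ up to the rate $\psi_0(s_\rho)-s_\rho\psi_0'(s_\rho)$. At higher rates it equals the exponent for $\rho=1$. There, probing a fraction $\rho$ of the cells is as good as probing all of them.

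\subsection{Comparison with the Chernoff Test}

For $M\ge1+D_0/D_1$, the Chernoff test probes the leader and $K-1$ other cells drawn uniformly at random, and declares the leader when it stops~\cite{CZ}.

\begin{theorem}\label{th:chernoff}
Let $L=1$ and $K\to\infty$. With any stopping rule for which $P_e\to0$, the Chernoff test satisfies
\[
\E\tau\ge(1-o(1))\frac{M\log K}{KD_1}.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:chernoff}.
\end{IEEEproof}

For example, take $K\sim M/\log M$ and $\eps=1/M$. DGF needs $(\kappa_1+2/D_1+o(1))\log M$ rounds, and the Chernoff test needs at least $(1-o(1))(\log M)^2/D_1$. The random probes keep returning to cells that already look normal, and a single probe is left to check all the promising ones.

\section{Extension to Multiple Anomalous Processes}\label{sec:many}

The policies in this section are deterministic. They differ from the DGF(L) policy of~\cite{CZ}, about which we make no claim. Each has a slack parameter $\delta$ and comes within a factor $1+O(\delta)+o(1)$ of $T^*$.

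\subsection{Few Probes and Few Targets}

The policy has two phases. In the first, it probes the $K$ highest-scoring cells, but sets a cell aside once its score reaches $(1+\delta)\log M$. When $L$ cells have been set aside, it samples them in turn to confirm them.

\begin{theorem}\label{th:sparse}
If $\eps\to0$ and $\max\{K,L\}/M\to0$, then
\[
T^*\sim\kappa_L\frac MK+\max\Big\{1,\frac LK\Big\}\frac{\log(M/\eps)}{D_1}.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:sparse}.
\end{IEEEproof}

\subsection{Many Probes or Many Targets}

Suppose that
\begin{equation}\label{eq:limits}
\frac KM\to\rho,\quad\frac LM\to\varphi,\quad
\frac{\log L}A\to a,\quad\frac{\log M}A\to b,\qquad\max\{\rho,\varphi\}>0 .
\end{equation}
Then $(\log\eps)/A\to b-1$. For a real pair $z=(z_0,z_1)$ with $z_0+z_1=b-1$, and for $r\ge0$, define
\begin{align*}
B_0(s,r)&=b-sz_0-r\psi_0(s),&
y_0(r)&=\max\Big\{0,\ \inf_s\frac{B_0(s,r)}s,\ \inf_s\frac{B_1(s,r)}{1-s}\Big\},\\
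B_1(s,r)&=a-sz_1-r\psi_1(s),&
y_1(r)&=\max\Big\{0,\ \inf_s\frac{B_1(s,r)}s,\ \inf_s\frac{B_0(s,r)}{1-s}\Big\},
\end{align*}
where the infima are over $0<s<1$. Put
\[
W(r)=(1-\varphi)\frac{y_0(r)}{D_0}+\varphi\frac{y_1(r)}{D_1},\qquad
F_z=\sup_{r\ge0:\ y_0(r)+y_1(r)>0}\big[\rho r+W(r)\big],\qquad
F=\inf_zF_z .
\]

\begin{theorem}\label{th:dense}
If $\eps\to0$ and~\eqref{eq:limits} holds, then $0<F<\infty$ and
\[
T^*\sim F\,\frac MK\,\log(M/\eps).
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:dense}.
\end{IEEEproof}

The formula describes a schedule. The pair $z$ divides the required evidence between the normal cells and the targets. When $rA$ rounds remain, a typical normal cell must already be at depth $y_0(r)A$. If the first infimum in $y_0$ is not reached, the slowest normal cells cannot finish in time. If the second is not reached, the targets still hidden among the normal cells cannot finish. Likewise, a typical target must be at height $y_1(r)A$. Reaching these levels takes $MAW(r)$ samples, so at least $rA+MAW(r)/K$ rounds are needed. One policy meets all these requirements together, by giving priority to the cells whose scores lie in the smallest of the nested intervals $[-y_0(r)A,\,y_1(r)A]$.

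\section{Examples}\label{sec:ex}

\emph{Exponential observations.} As in~\cite{CZ}, let $f$ and $g$ be exponential with rates $\lambda_f<\lambda_g$. The undershoot of $X$ is exponential with mean $\lambda_g/\lambda_f-1$. Wald's identity gives $v(x)=(D_0x-\lambda_g/\lambda_f+1)^+$, and hence
\[
\kappa_1=\frac1{2D_0}\Big(\frac{\lambda_g}{\lambda_f}+\frac{\lambda_f}{\lambda_g}\Big).
\]
For $\lambda_f=0.5$ and $\lambda_g=10$ we get $\kappa_1\approx0.626$. With $M=10^4$, $K=10$ and $\eps=10^{-6}$, formula~\eqref{eq:T1} evaluates to about $638$ rounds, while $\log(1/\eps)/I^*$ is about $7$.

\emph{Gaussian observations.} For a shift in mean, $D_0=D_1=D$ and $\psi_0(s)=Ds(1-s)$. Then~\eqref{eq:rel} becomes
\[
E(R)=\begin{cases}(1+\rho)D-R/(1-\rho),&0<R\le(1-\rho)^2D,\\
2D-2\sqrt{DR},&(1-\rho)^2D<R<D.\end{cases}
\]
The second line is the classical decision-feedback exponent of orthogonal signals~\cite{Forney}.

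\emph{Fixed $M$.} Here $a=b=0$ and $y_i(r)=(-z_i-rD_i)^+$. Theorem~\ref{th:dense} reduces to
\[
\frac{T^*}{\log(1/\eps)}\to\min_{0\le u\le1}\max\Big\{\frac u{D_0},\ \frac{1-u}{D_1},\ \frac{Nu/D_0+L(1-u)/D_1}K\Big\},
\]
which is the value $1/I^*(M,K,L)$ of~\cite{CZ}.

\emph{Many targets and few probes.} If $\rho=0<\varphi$, then $a=b$ and $F_z=W(0)$. For every $z$ we have $y_0(0),y_1(0)\ge b$ and $y_0(0)+y_1(0)\ge1+b$. The two corners of this region are attained at $z_0=0$ and at $z_1=0$. Therefore
\[
KT^*\sim\Big(\frac N{D_0}+\frac L{D_1}\Big)\log M+\min\Big\{\frac N{D_0},\frac L{D_1}\Big\}\log\frac1\eps .
\]

\section{Conclusion}\label{sec:con}

For fixed known distributions with finite divergences, a uniform prior and a known number of targets, the minimal detection time has been determined to first order under every scaling with vanishing error. For one target, the DGF selection rule with a posterior threshold stays optimal as the system grows, and the Chernoff test does not. Nonuniform priors and an unknown number of targets are not treated here.

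\section{Appendix}

We write ``whp'' for ``with probability tending to one''. The proofs of Theorems~\ref{th:sparse} and~\ref{th:dense} do not use Theorem~\ref{th:one}.

\subsection{Preliminary Lemmas}

Attach to cell $j$ a walk $X^j$, where $X^j_k$ is its score after $k$ probes. Given $\Theta$, these walks are independent copies of $X$ or $Y$. We write $\sigma_j(y)$ and $\nu_j(y)$ for their passage times. Selection rules are continued after $\tau$ when convenient. We use the standard facts that $\sigma(y)$ and $\nu(y)$ have finite means and that
\begin{equation}\label{eq:renewal}
\sigma(y)/y\to1/D_0,\qquad\nu(y)/y\to1/D_1\qquad\text{in $L^1$ as }y\to\infty
\end{equation}
\cite[Ch.~3]{Gut}. The same limits hold for averages over any number of copies. Define
\[
Z_0(n)=\sum_{j\notin\Theta}e^{S_j(n)},\qquad Z_1(n)=\sum_{i\in\Theta}e^{-S_i(n)} .
\]
Given $\Theta$, each summand is a martingale with mean one. Similarly $e^{-Y_k}$ is a martingale, so $\Prb(V>y)\le e^{-y}$. For $0<s\le1$, a normal cell $j$, and an event $\mathcal E$ determined by time $t\le n$,
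\begin{equation}\label{eq:run}
\E\big[e^{sS_j(n)};\ \mathcal E,\ j\text{ is probed in rounds }t+1,\dots,n\big]
\le e^{-(n-t)\psi_0(s)}\,\E\big[e^{sS_j(t)};\mathcal E\big].
\end{equation}
The same holds for a target, with $-S_j$ and $\psi_1$. We combine such bounds with the inequality $\sum x_j\le(\sum x_j^s)^{1/s}$ for $x_j\ge0$.

\begin{lemma}\label{lem:evidence}
(a) The posterior probability of the true set is at least $1-Z_0Z_1$.

(b) If $P_e\le\eps\to0$ and $\E\tau<\infty$, then at time $\tau$
\begin{gather*}
\log Z_0+\log Z_1\le\log\eps+O_P(1),\\
\log Z_0\ge\log N-O_P\big(K\,\E\tau/N\big),\qquad
\log Z_1\ge\log L-O_P\big(\min\{K,L\}\,\E\tau/L\big).
\end{gather*}

(c) Suppose a sampling procedure of mean length $n_0$ ends with $Z_0Z_1\le\eps/2$ whp, uniformly over the values of $\Theta$. Then $T^*\le(1+o(1))n_0$.
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the posterior. The sets that differ from $\Theta$ by $k$ exchanges have total likelihood, relative to $\Theta$, at most $(Z_0Z_1)^k$, with equality for $k=1$. This gives (a), and also $1-\Pi(\Theta)\ge\frac12\min\{1,Z_0Z_1\}$.

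Given the data, $1-\Pi(\Theta)$ has mean $1-\sum\Pi^2\le2(1-\max\Pi)$. Hence $\E\min\{1,Z_0Z_1\}\le4\eps$ at time $\tau$, which gives the first bound in (b). By Jensen's inequality, $\log(Z_0/N)$ is at least the average score of the normal cells. This average has absolute mean at most $\E_f|\ell|\,K\E\tau/N$. The bound on $Z_1$ is the same, since a round probes at most $\min\{K,L\}$ targets.

For (c), repeat the procedure with the scores reset, until the posterior computed from one repetition gives some set mass at least $1-\eps/2$. Declare that set. One repetition makes a wrong declaration with average probability at most $\eps/2$. By (a), it makes a declaration with probability $1-o(1)\ge1/2$ for each $\Theta$. So $P_e\le\eps$, and Wald's identity bounds the mean time.
\end{IEEEproof}

A \emph{priority rule} is given by a fixed ordering of the pairs (score, label), and probes the $K$ cells whose pairs rank highest. DGF is such a rule. Let $\cC$ be an upper set of the ordering, which may depend on the walks. Let $t(\cC)$ be the first time at which at most $K$ cells are in $\cC$. Let $\sigma_j(\cC)$ be the first $k\ge0$ with $(X^j_k,j)\notin\cC$.

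\begin{lemma}\label{lem:priority}
In each round after time $t(\cC)$, every cell in $\cC$ is probed. Up to time $t(\cC)$, cell $j$ is probed at most $\sigma_j(\cC)$ times. In particular, $Kt(\cC)\le\sum_j\sigma_j(\cC)$.
\end{lemma}

\begin{IEEEproof}
If at most $K$ cells are in $\cC$, all of them are probed. The unprobed cells are outside $\cC$ and stay there, so at most $K$ cells are in $\cC$ after the round. While more than $K$ cells are in $\cC$, only cells in $\cC$ are probed, so a cell that has left $\cC$ is not probed again.
\end{IEEEproof}

\begin{lemma}\label{lem:kappa}
(a) If $\xi$ has law $G$, then $v(\xi)$ has the law of $V$.

(b) $1-G(x)=e^{-(D_0+o(1))x}$ as $x\to\infty$. Hence $0<\kappa_L<\infty$, and $\kappa_L\sim(\log L)/D_0$ as $L\to\infty$.

(c) In the DGF ordering, let $\cC^*$ consist of the pairs ranked at least as high as the lowest pair visited by the walk of any target. Then $\E\sum_{j\notin\Theta}\sigma_j(\cC^*)=N\kappa_L$.
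\end{lemma}

\begin{IEEEproof}
Let $H$ be the renewal measure of the depths of the successive strict minima of $X$, including a unit atom at $0$. Let $\mu=\E\sigma(0)$ and $\sigma^-(y)=\min\{k\ge0:X_k\le-y\}$. Wald's identity gives $\E\sigma(y)=\mu H[0,y]$ and $\E\sigma^-(y)=\mu H[0,y)$. Thus $v$ maps Lebesgue measure to $\mu H$. Decomposing $Y$ at its last strict minimum and changing measure from $g$ to $f$ gives
\[
\Prb(V\in dy)=\Prb(V=0)\,e^{-y}H(dy).
\]
This proves (a). By~\eqref{eq:renewal}, $v(x)\sim D_0x$, which gives the tail in (b). The rest of (b) follows because $\kappa_L=\E\max_{i\le L}\xi_i$ for independent $\xi_i$ with law $G$.

For (c), suppose the greatest depth reached by a target is $y$, and that $k$ targets reach it. A normal cell leaves $\cC^*$ at $\sigma(y)$ if its label is below the largest of these $k$ labels, and at $\sigma^-(y)$ otherwise. By exchangeability, the expected fraction of normal cells of the first kind is $k/(k+1)$. The conditional mean per normal cell is therefore
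\[
\E\sigma^-(y)+\frac k{k+1}\big(\E\sigma(y)-\E\sigma^-(y)\big).
\]
Given $v(\xi)=y$, the variable $\xi$ is uniform on $[\E\sigma^-(y),\E\sigma(y)]$. So the display is also the conditional mean of $\max_i\xi_i$ given that $\max_iv(\xi_i)=y$ is attained $k$ times. Now use (a).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:one}}\label{app:one}

\subsubsection{The lower bound}

It suffices to prove $T^*\ge(1-o(1))T_1$ along sequences for which $K/M\to\rho$, $(\log M)/A\to b$, and either $M\to\infty$ or $M,K$ are constant. If $\rho=0$, apply Theorem~\ref{th:sparse} and take $s=1$ in~\eqref{eq:T1}.

Let $\rho>0$. Then $\kappa_1M/K=o(A)$, and Theorem~\ref{th:dense} with $a=0$ gives $T^*/A\to F/\rho$. Fix $z$ and put $n=F_z/\rho$. Since $y_1(r)\ge-z_1-rD_1$, we have $(-z_1)^+\le nD_1$.

If $M$ is constant, then $b=0$, and the choice $r=0$ gives
\[
(M-1)(-z_0)^+/D_0+(-z_1)^+/D_1\le Kn .
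\]
Because $D_1\ge D_0/(M-1)$, these two inequalities imply $1=-z_0-z_1\le n\big(D_1+\frac{K-1}{M-1}D_0\big)$. Letting $s\to0$ in~\eqref{eq:T1} shows that $n\ge\limsup T_1/A$.

If $M\to\infty$, then $\varphi=0$, so $y_0(r)\le\rho D_0(n-r)$ for $0\le r\le n$. Hence
\[
z_0\ge\sup_{0\le r\le n}\inf_s\Big[\frac bs-r\frac{\psi_0(s)}s-(n-r)\rho D_0\Big]
=\inf_s\Big[\frac bs-n\min\Big\{\rho D_0,\frac{\psi_0(s)}s\Big\}\Big].
\]
The minimax theorem applies because the first bracket is affine in $r$ and convex in $1/s$. Since $nD_1\ge-z_1=1-b+z_0$, we obtain
\[
n\ge\inf_s\frac{1-b+b/s}{D_1+\min\{\rho D_0,\psi_0(s)/s\}}\ge\limsup\frac{T_1}A .
\]
Taking the infimum over $z$ completes the bound.

\subsubsection{The detection time of DGF}

Let $\theta$ be the target and $\rho'=(K-1)/(M-1)$. Fix $0<\delta<D_1/4$ and $u\in(0,1)$ with $\psi_0(u)/u\ge D_0-\delta$. For $s\in[u,1]$ put
\[
\beta=\min\{\rho'\psi_0(u)/u,\ \psi_0(s)/s\}.
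\]

\emph{Step 1: The target is rarely idle.} Let $n_{\rm id}$ be the total number of rounds in which $\theta$ is not probed. The target never leaves $\cC^*$. By Lemma~\ref{lem:priority}, all its idle rounds occur by time $t(\cC^*)$, and each of them probes $K$ normal cells. Lemma~\ref{lem:kappa}(c) gives $\E n_{\rm id}\le\kappa_1M/K$.

\emph{Step 2: Idle cells have low scores.} Let $\mathcal G_n$ be the event that, for all $0\le t<n$, every cell not probed in round $t+1$ has score below $\delta n-\beta t$. Fix $t$, put $y=\beta t-\delta n$, and let $\cC$ consist of the pairs with score at least $-y$. The requirement for $t$ holds if $t(\cC)\le t$. If $y<0$, then $t(\cC)=0$.

If $y\ge0$, then $K\ge2$, and Lemma~\ref{lem:priority} gives $(K-1)t(\cC)\le\sum_{j\ne\theta}\sigma_j(y)$. Since $\Prb(\sigma(y)>k)\le e^{uy-k\psi_0(u)}$, the variables $U_j=\psi_0(u)(\sigma_j(y)-1)-uy$ satisfy $\Prb(U_j\ge x)\le e^{-x}$. By convexity, their average $\bar U$ over $j\ne\theta$ has $\E e^{\bar U/2}\le2$. If $t(\cC)>t$, the average of the $\sigma_j(y)$ exceeds $\rho't$, so $\bar U>u\delta n-\psi_0(u)$. Therefore
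\[
\Prb(\mathcal G_n^c)\le2n\,e^{(\psi_0(u)-u\delta n)/2}.
\]

\emph{Step 3: The weight of the normal cells.} For a normal cell $j$, let $t$ be its last idle round up to $n$, with $t=0$ if there is none. On $\mathcal G_n$ we have $S_j(t)\le\delta n-\beta t+D_0$. Summing~\eqref{eq:run} over $t$ and $j$, and using $\psi_0(s)\ge s\beta$, gives
\[
\E\Big[\sum_{j\ne\theta}e^{sS_j(n)};\mathcal G_n\Big]\le M(n+1)e^{D_0+s(\delta-\beta)n}.
\]
Thus the inequality
\[
\log Z_0(n)\le s^{-1}\log M-(\beta-2\delta)n
\]
fails with probability at most $\Prb(\mathcal G_n^c)+(n+1)e^{D_0-u\delta n}$. The last time $R_1$ at which it fails has mean bounded by a constant depending only on $f,g,\delta$.

\emph{Step 4: Stopping.} Let $R_2$ be the last $k$ with $X^\theta_k<(D_1-\delta)k$. (Set $R_1$ or $R_2$ to $0$ if there is no such time.) Its mean is finite by the Chernoff bound, because $\psi_1'(0)=D_1$. For $n>R_1+R_2+n_{\rm id}$,
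\[
-\log\big(Z_0(n)Z_1(n)\big)\ge(D_1+\beta-3\delta)n-(D_1-\delta)n_{\rm id}-s^{-1}\log M .
\]
By Lemma~\ref{lem:evidence}(a),
\[
\tau_{\rm DGF}\le1+R_1+R_2+\frac{D_1-\delta}{D_1-3\delta}\,n_{\rm id}
+\frac{\log(1/\eps)+s^{-1}\log M}{D_1+\beta-3\delta}.
\]
Given $s'\in(0,1]$, the choice $s=\max\{s',u\}$ has $\beta\ge\min\{\rho'D_0,\psi_0(s')/s'\}-\delta$. Consequently
\[
\E\tau_{\rm DGF}\le\frac{D_1}{D_1-4\delta}\,T_1+C(f,g,\delta)
\]
for all $M,K,\eps$. Since $T_1\ge\log(1/\eps)/(D_0+D_1)$ and $\delta$ is arbitrary, the theorem follows.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:chernoff}}\label{app:chernoff}

Fix $0<\delta<1/3$ and let $n=\lfloor(1-3\delta)M\log K/(KD_1)\rfloor$. Let $t_j$ be the first time at which cell $j$ leads, and let $\theta$ be the target. A correct decision requires $\tau\ge t_\theta$.

Up to time $t_\theta$, each round probes the target with conditional probability at most $K/M$. Whp it therefore receives at most $(1-2\delta)(\log K)/D_1$ samples by time $\min\{t_\theta,n\}$. By the strong law, its score at that time is whp at most $(1-\delta)\log K$. At most $n+1$ cells lead at the times $0,\dots,n$, so a change of measure gives
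\[
\Prb\big(t_\theta\le n,\ S_\theta(t_\theta)\le(1-\delta)\log K\big)
\le\frac{K^{1-\delta}}M\sum_j\Prb_0(t_j\le n)\le\frac{K^{1-\delta}(n+1)}M\to0 .
\]
Hence $\tau>n$ whp, and $\delta$ is arbitrary.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:sparse}}\label{app:sparse}

Put $J=\max\{1,L/K\}$ and $T=\kappa_LM/K+JA/D_1$. By Lemma~\ref{lem:kappa}(b), $\kappa_L$ is of order $1+\log L$. Since $K,L=o(M)$,
\begin{equation}\label{eq:small}
J(1+\log L)=o(T),\qquad(L/K)\log M=o(T).
\end{equation}
For the second relation, consider $L\le\sqrt M$ and $L>\sqrt M$ separately.

\subsubsection{The lower bound}

Regard the probes of each round as made one after another. Fix $h>0$, and call a cell \emph{discovered} once its score has reached $h$. Let $Q$ be the number of probes of undiscovered cells, up to and including the probe that discovers the last target. Set $Q=\infty$ if this never happens.

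\begin{lemma}\label{lem:search}
Let $w(h)=\E(1-e^{V-h})^+$. Then $w(h)\ge1-2e^{-h/2}$. For every probing strategy and every $x\ge0$,
\[
w(h)^L\,\Prb(Q\le xN)\le G(x)^L .
\]
\end{lemma}

\begin{IEEEproof}
First, $1-w(h)\le e^{-h/2}\E e^{V/2}\le2e^{-h/2}$. Put $y=v(x)$ and $\lambda=\gamma e^{-y}$, and define the nondecreasing function
\[
u(S)=\gamma\int_0^\infty\big(e^{S-v(t)}-e^{-y}\big)^+dt .
\]
Then $u(0)+\lambda x=G(x)$, and $u(S)=0$ for $S\le-y$. By Lemma~\ref{lem:kappa}(a), for all real $S$,
\[
u(S)=e^Sw(S+y)=e^S\,\Prb(V\le S+y)-\lambda\,\E\sigma(S+y).
\]
For $S\ge-y$, conditioning on the first steps of $Y$ and $X$ in the last expression gives $\E_fu(S+\ell)=u(S)+\lambda$. For $S<-y$, monotonicity gives $\E_fu(S+\ell)\le\E_fu(-y+\ell)=\lambda$. So $\E_fu(S+\ell)\le u(S)+\lambda$ for all $S$.

Give cell $j$ the weight $\omega_j=u(S_j)$ while it is undiscovered, and $\omega_j=w(h)e^{S_j}$ afterwards. Note that $w(h)e^S\le u(S)$ for $S\ge h$. Under $\Prb_0$, a probe therefore raises the mean weight of an undiscovered cell by at most $\lambda$, and preserves that of a discovered cell. Let $B$ equal $xN$ minus the number of probes of undiscovered cells made so far. Halt the strategy before $B$ would become negative. With a formal variable $\zeta$, define
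\[
\Psi=\text{the coefficient of $\zeta^L$ in }\ e^{\lambda B\zeta}\prod_{j=1}^M(1+\omega_j\zeta).
\]
The polynomial $1+(\omega+\lambda)\zeta$ is dominated coefficientwise by $(1+\omega\zeta)e^{\lambda\zeta}$. Hence $\Psi$ is a nonnegative supermartingale under $\Prb_0$. Its initial value is
\[
\sum_{i=0}^L\binom Mi u(0)^i\frac{(\lambda xN)^{L-i}}{(L-i)!}
\le\binom ML\big(u(0)+\lambda x\big)^L=\binom MLG(x)^L,
\]
where we used $N^{L-i}/(L-i)!\le\binom{M-i}{L-i}$.

On the other hand, $\Psi\ge w(h)^L\sum_{\Theta'}\exp(\sum_{i\in\Theta'}S_i)$, where $\Theta'$ ranges over the $L$-sets of discovered cells. The exponential is the likelihood ratio of the hypothesis $\Theta'$ with respect to $\Prb_0$. After $k$ probes, the $\Prb_0$-mean of this sum is thus $\binom ML$ times the probability that the halted strategy has discovered all targets. Let $k\to\infty$.
\end{IEEEproof}

Consider policies with $P_e\le\eps$. We may assume $\E\tau\le T$. After $\tau$, probe the undiscovered cells of $\widehat\Theta$ in turn. Take $h=2\log L+\sqrt A$, so that $w(h)^L\to1$ and $Jh=o(T)$. Fix $0<\delta<1/2$ and put $k_0=(1-2\delta)A/D_1$. We claim that, uniformly in $x\ge0$,
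\begin{equation}\label{eq:add}
\Prb\big(Q>xN,\ \tau+\delta T<xN/K+Jk_0\big)\to0 .
\end{equation}
Passing to subsequences, it suffices to treat three cases.

\emph{Case 1: $(\log L)/A$ is bounded away from zero.} Then $Jk_0=o(T)$ by~\eqref{eq:small}. If the decision is correct, $Q\le K\tau+\sum_{i\in\Theta}\nu_i(h)$. The last sum has mean $O(Lh)=o(KT)$, and~\eqref{eq:add} follows.

In the other two cases $\log L=o(A)$. Then $h=o(A)$ and $KT/N=o(A)$. Since $S_i\ge-\log Z_1$ for $i\in\Theta$, Lemma~\ref{lem:evidence}(b) shows that whp every target has $S_i(\tau)\ge(1-\delta)A$. In particular, whp all targets are discovered by time $\tau$.

\emph{Case 2: $\log L=o(A)$ and $L>K$.} Probes of discovered targets are not counted in $Q$. By~\eqref{eq:renewal}, whp
\[
K\tau\ge Q+\sum_{i\in\Theta}\big[\nu_i((1-\delta)A)-\nu_i(h)\big]\ge Q+Lk_0 .
\]

\emph{Case 3: $\log L=o(A)$ and $L\le K$.} If $xN<Q<\infty$, some target is undiscovered just after the $\lfloor xN\rfloor$th counted probe. Take the one with the smallest label. Its score is below $h$, and its future samples are independent with law $g$. By the strong law, the probability that it reaches $(1-\delta)A$ within $k_0$ further samples is $o(1)$, uniformly in $x$. It receives at most one sample per round. So $\tau\ge xN/K+k_0-2$ outside an event of vanishing probability.

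This proves~\eqref{eq:add}. Together with Lemma~\ref{lem:search}, it gives
\[
\Prb\big(\tau+\delta T\ge Jk_0+xN/K\big)\ge1-G(x)^L-o(1)
\]
uniformly in $x\ge0$. By Lemma~\ref{lem:kappa}(b) and $1-G^L\le L(1-G)$, there is a constant $C$ such that $\int_{C\kappa_L}^\infty(1-G^L)\le\delta\kappa_L$ for all $L$. Use the bound at $x=0$, and integrate it over $[0,C\kappa_L]$, to get
\[
\E\tau+\delta T\ge(1-o(1))Jk_0+(1-\delta-o(1))\kappa_LN/K .
\]
Since $N\sim M$ and $\delta$ is arbitrary, $T^*\ge(1-o(1))T$.

\subsubsection{A matching policy}

Fix $0<\delta<D_1/2$ and $s\in(0,1)$ with $\psi_1(s)/s\ge D_1-\delta$. Now let $h=(1+\delta)\log M$.

Phase~1 uses the DGF ordering with all scores $\ge h$ moved to the bottom. It ends when at least $L$ cells have score $\ge h$. Eventually $K\le N$, so these cells are not probed again in this phase. Apply Lemma~\ref{lem:priority} to the set $\cC$ of pairs in $\cC^*$ with score below $h$. After time $t(\cC)$, every target with score below $h$ is probed in every round of the phase. The length of the phase is therefore at most
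\[
\frac1K\Big[\sum_{j\notin\Theta}\sigma_j(\cC^*)+\sum_{i\in\Theta}\nu_i(h)\Big]+\max_{i\in\Theta}\nu_i(h).
\]
From $\Prb(\nu(h)>k)\le e^{sh-k\psi_1(s)}$ we get $\E\max_i\nu_i(h)\le1+(sh+\log L+1)/\psi_1(s)$. By Lemma~\ref{lem:kappa}(c) and~\eqref{eq:small}, the mean length is at most $\kappa_LM/K+h/(D_1-\delta)+o(T)$. Some normal cell reaches $h$ with probability at most $Me^{-h}\to0$. So whp the cells set aside are exactly the targets.

Phase~2 takes $L$ of the cells set aside and, on a fixed schedule of $\lceil Jk\rceil$ rounds, gives each at least
\[
k=\big\lceil\big(\log(1/\eps)+3\delta A+s^{-1}\log L\big)/(D_1-\delta)\big\rceil
\]
further samples. By Markov's inequality and the target version of~\eqref{eq:run}, at the end we have whp
\[
\log Z_0\le\log M+\delta A,\qquad
\log Z_1\le-h+s^{-1}\big(\log L-k\psi_1(s)\big)+\delta A .
\]
Hence $Z_0Z_1\le\eps e^{-\delta A}\le\eps/2$ whp, uniformly in $\Theta$. By~\eqref{eq:small}, the two phases have total mean length at most $(1+O(\delta)+o(1))T$. Lemma~\ref{lem:evidence}(c) completes the proof.\hfill$\blacksquare$

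\subsection{Proof of Theorem~\ref{th:dense}}\label{app:dense}

The functions $y_0,y_1$ are finite and nonincreasing. They vanish for large $r$, because $B_i(1/2,r)<0$ there. Hence $F<\infty$. Also $y_0(r)\ge b-z_0-rD_0$ and $y_1(r)\ge a-z_1-rD_1$, so $y_0(r)+y_1(r)\ge1-r(D_0+D_1)$. Since $\max\{\rho,\varphi\}>0$, this gives $F>0$.

We call \emph{mirroring} the exchange of normal cells with targets, $f$ with $g$, $N$ with $L$, $b$ with $a$, and the subscript $0$ with $1$, together with a change of sign of the scores. The arguments that we mirror do not use $L\le N$. Note that $(\log N)/A\to b$.

\subsubsection{The lower bound}

For $\beta,r\ge0$ put $m_i(\beta,r)=\inf_{0<s<1}(\beta-r\psi_i(s))/s$.

\begin{lemma}\label{lem:rem}
Fix $\beta,r\ge0$ and $\delta>0$, and let $d=\lceil rA\rceil$. Take at least $\max\{1,e^{(\beta-o(1))A}\}$ independent copies of $X_d$. Whp the sum of their exponentials is at least $e^{(m_0(\beta,r)-\delta)A}$. The mirrored statement also holds.
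\end{lemma}

\begin{IEEEproof}
If $r=0$, then $m_0=\beta$ and the claim is trivial. If $\beta=0$, then $m_0=-rD_0$, and the law of large numbers for one copy suffices.

Otherwise let $I(s)=\psi_0(s)-s\psi_0'(s)$, which increases continuously from $0$ to $D_1$ on $(0,1)$. Take $s$ with $rI(s)<\beta$, and any $\delta'>0$. By Cram\'er's theorem, $\Prb(X_d\ge-d\psi_0'(s)-\delta'A)\ge e^{-(rI(s)+o(1))A}$. The number of copies above this level is binomial with mean tending to infinity, so whp it exceeds half its mean. The logarithm of the sum, divided by $A$, is then at least
\[
\beta-rI(s)-r\psi_0'(s)-\delta'-o(1).
\]
If $\beta<rD_1$, let $s$ increase to the root $s_*$ of $rI(s_*)=\beta$. The first three terms tend to $(\beta-r\psi_0(s_*))/s_*\ge m_0(\beta,r)$. If $\beta\ge rD_1$, let $s\uparrow1$. They tend to $\beta\ge m_0(\beta,r)$.
\end{IEEEproof}

The next lemma shows that a policy that leaves many normal cells at a shallow depth also leaves many targets there.

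\begin{lemma}\label{lem:hidden}
Fix $c,\delta>0$ and a real $x$ with $x+\delta<a$. Let $\mathcal B$ be a set of cells determined by the history up to a deterministic time $t$, all with $S_j(t)\ge-xA$. Whp, $\mathcal B$ contains fewer than $cN$ normal cells or at least $e^{(a-x-\delta)A}$ targets. The mirrored statement also holds.
\end{lemma}

\begin{IEEEproof}
Let $\widetilde\Prb$ be the law obtained with the same selection rule when each cell is a target independently with probability $L/M$. Then $\Prb=\widetilde\Prb(\,\cdot\mid|\Theta|=L)$. Under $\widetilde\Prb$, the variable $|\Theta|$ has mean and mode $L$, and variance at most $\min\{L,N\}$. Chebyshev's inequality gives $\widetilde\Prb(|\Theta|=L)\ge1/(7\sqrt N)$. It thus suffices to bound the $\widetilde\Prb$-probability of failure by $o(N^{-1/2})$.

Under $\widetilde\Prb$, given the history, the cells are targets independently with odds $(L/N)e^{S_j(t)}$. Let $\mu_0$ and $\mu_1$ be the conditional mean numbers of normal cells and of targets in $\mathcal B$. Then $\mu_1\ge(L/N)e^{-xA}\mu_0$.

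If $\mu_0\le Ne^{-\delta A/2}$, the probability of at least $k=\lceil cN\rceil$ normal cells is at most
\[
(e\mu_0/k)^k\le(e^{1-\delta A/2}/c)^k=o(k^{-1/2})=o(N^{-1/2}).
\]
Otherwise $\mu_1\ge2e^{(a-x-\delta)A}$ eventually. The probability of fewer than $\mu_1/2$ targets is then at most $e^{-\mu_1/8}=o(e^{-A})$, and $N\le e^A$.
\end{IEEEproof}

Put $T=FMA/K$. Suppose that, along a subsequence, some policies have $P_e\le\eps$ and $\E\tau\le(1-2\eta)T$, with $\eta>0$. Let $n=\lfloor(1-\eta)T\rfloor$. By Markov's inequality, $\Prb(\tau\le n)\ge\eta$.

\emph{Step 1: Fixing $z$ and $r$.} Since $\max\{\rho,\varphi\}>0$, both $KT/N$ and $\min\{K,L\}T/L$ are $O(A)$. By Lemma~\ref{lem:evidence}(b), the pair $(\log Z_0(\tau),\log Z_1(\tau))/A$ is tight. Along a further subsequence, its law given $\tau\le n$ converges to a law supported in $\{z_0+z_1\le b-1\}$. Take a point of the support, and increase a coordinate until the sum is $b-1$. For the resulting $z$ and every $\delta>0$, the event
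\[
\mathcal E_\delta=\{\tau\le n,\ \log Z_i(\tau)\le(z_i+\delta)A\text{ for }i=0,1\}
\]
satisfies $\liminf\Prb(\mathcal E_\delta)>0$. Since $F_z\ge F$, we can choose $r$ with $y_0(r)+y_1(r)>0$ and $\rho r+W(r)>(1-\eta)F$. Put $d=\lceil rA\rceil$ and $t=(n-d)^+$.

\emph{Step 2: Observing every cell in the last rounds.} If $\tau<t$, continue the policy up to time $t$. In rounds $t+1,\dots,t+d$, generate a sample for every cell, whether or not the policy probes it. Add these samples to the scores at time $t$, and let $\widetilde Z_0,\widetilde Z_1$ be the resulting sums. On $\{\tau\le n\}$ the enlarged data contain all the data of the policy. There, the conditional mean of $\widetilde Z_i$, given $\Theta$ and the history at $\tau$, equals $Z_i(\tau)$. By Markov's inequality, on $\mathcal E_\delta$ and outside an event of vanishing probability,
\begin{equation}\label{eq:full}
\log\widetilde Z_i\le(z_i+2\delta)A,\qquad i=0,1 .
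\end{equation}

\emph{Step 3: The work needed by time $t$.} Let $0\le y<y_0(r)$. Let $\mathcal A$ be the event that the normal cells have received at most $NyA/D_0$ samples in total by time $t$. We claim that $\Prb(\mathcal A\cap\mathcal E_\delta)\to0$ for small $\delta$. The statements about $\mathcal A$ below hold outside events of vanishing probability.

On $\mathcal A$, at least a fraction $\delta/(y+\delta)$ of the normal cells have at most $(y+\delta)A/D_0$ samples. By the strong law and Markov's inequality, all but a vanishing fraction of the normal walks satisfy $|X^j_k+kD_0|\le\delta A$ for all $k\le(y+\delta)A/D_0$. So a fixed positive fraction of the normal cells have scores in $[-(y+2\delta)A,\delta A]$ at time $t$. Cut this range into a fixed number of equal intervals of length at most $\delta A$. One of them contains at least $cN$ normal cells, for a constant $c>0$. Write its left endpoint as $-xA$, so that $x\le y+2\delta$. We apply Lemma~\ref{lem:rem} conditionally on $\Theta$ and the history at time $t$.

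Suppose first that $y_0(r)=\inf_sB_0(s,r)/s=m_0(b,r)-z_0$. Lemma~\ref{lem:rem} gives $\log\widetilde Z_0\ge(m_0(b,r)-y-3\delta)A$. This contradicts~\eqref{eq:full} if $5\delta<y_0(r)-y$.

Otherwise $y_0(r)=\inf_sB_1(s,r)/(1-s)>\inf_sB_0(s,r)/s$. Letting $s\to0$ and $s\to1$ shows that $y_0(r)\le a$ and $z_1\le a$. If $z_1=a$, then $y_0(r)=a-rD_0$, while $z_0\le-a$ gives $\inf_sB_0/s\ge a-rD_0$. This is impossible, so $z_1<a$. Fix $y'\in(y,y_0(r))$. The function
\[
\frac{B_1(s,r)-(1-s)y'}s\ \ge\ \frac{1-s}s\,\big(y_0(r)-y'\big)
\]
tends to $a-z_1>0$ as $s\to1$, so its infimum over $(0,1)$ is positive. That is,
\begin{equation}\label{eq:strict}
y'+m_1(a-y',r)>z_1 .
\end{equation}
Let $3\delta<y'-y$, so that $x+\delta<y'<a$. Apply Lemma~\ref{lem:hidden} to the cells in each of the finitely many intervals. Our interval then contains at least $e^{(a-x-\delta)A}$ targets, each with $-S_i(t)\ge(x-\delta)A$. The mirrored Lemma~\ref{lem:rem} gives
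\[
A^{-1}\log\widetilde Z_1\ge(x+\delta)+m_1(a-x-\delta,r)-3\delta\ge y'+m_1(a-y',r)-3\delta ,
\]
because $u+m_1(a-u,r)$ is nonincreasing in $u$. For small $\delta$, this and~\eqref{eq:strict} contradict~\eqref{eq:full}. The claim is proved. Its mirror image holds for the targets and $y_1(r)$.

\emph{Step 4: Counting samples.} For small $\delta$, the event $\mathcal E_\delta$ keeps a positive probability after the events of Step~3 are removed. At least one $y_i(r)$ is positive, so $t>0$ and $n=t+d$. Exactly $Kt$ samples are taken by time $t$. Letting the levels in Step~3 approach $y_0(r)$ and $y_1(r)$ gives $\liminf Kt/(MA)\ge W(r)$. Hence
\[
(1-\eta)F=\lim\frac{Kn}{MA}\ge\rho r+W(r),
\]
contrary to the choice of $r$. Thus $T^*\ge(1-o(1))T$.

\subsubsection{A matching policy}

Fix $0<\delta<1$ and $z$ with $F_z\le F+\delta$. Put $A'=(1+\delta)A$, $r_k=k\delta$ and $d_k=\lceil r_kA'\rceil$. Let $k_*\ge1$ be the least $k$ with $y_0(r_k)=y_1(r_k)=0$. For $0\le k<k_*$ define the nested intervals
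\[
\cC_k=\big[-(y_0(r_k)+\delta)A',\ (y_1(r_k)+\delta)A'\big].
\]
Rank the cells by the number of these intervals that contain their score, with ties broken by label. Each $\cC_k$ then defines an upper set. Run this priority rule for
\[
n=\big\lceil(F_z+(C+2)\delta)MA'/K\big\rceil
\]
rounds, where $C=1+1/D_0+1/D_1$. All estimates below are uniform in $\Theta$.

By~\eqref{eq:renewal} and Lemma~\ref{lem:priority}, whp $Kt(\cC_k)\le MA'(W(r_k)+C\delta)$ for all $k<k_*$. Since $\rho r_k+W(r_k)\le F_z$, it follows that $t(\cC_k)+d_{k+1}\le n$ for all $k<k_*$. On this event, consider the final run of consecutive rounds in which a normal cell $j$ is probed. If its length $d$ satisfies $d_k\le d<d_{k+1}$ with $k<k_*$, the cell is idle in round $n-d>t(\cC_k)$. Hence $S_j(n-d)\notin\cC_k$. Every normal cell therefore belongs to one of the following $O(A)$ classes, where the first two types are indexed by $d\in[d_k,d_{k+1})$, $k<k_*$:
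\begin{enumerate}
\item it is probed in the last $d$ rounds, and $S_j(n-d)<-(y_0(r_k)+\delta)A'$;
\item it is probed in the last $d$ rounds, and $S_j(n-d)>(y_1(r_k)+\delta)A'$;
\item it is probed in the last $d_{k_*}$ rounds.
\end{enumerate}
By~\eqref{eq:run} and $\E e^{S_j}=1$, the quantity $\log\E[e^{sS_j(n)};\,j\text{ is in the class}]/A'$ is at most, respectively,
\[
-s(y_0(r_k)+\delta)-r_k\psi_0(s),\qquad
-(1-s)(y_1(r_k)+\delta)-r_k\psi_0(s),\qquad
-r_{k_*}\psi_0(s).
\]
By the definitions of $y_0$ and $y_1$, in each case some $s\in(0,1)$ makes this at most $s(z_0+\delta/4)-b$. The choice depends only on $k$ and the type, so finitely many values of $s$ occur.

By Markov's inequality and a union bound, whp every class contributes at most
\[
\big(A^2Ne^{-bA'}\big)^{1/s}e^{(z_0+\delta/4)A'}
\]
to $Z_0(n)$. Hence $\log Z_0(n)\le(z_0+\delta/4)A'-\delta bA+o(A)$. The mirrored argument gives $\log Z_1(n)\le(z_1+\delta/4)A'+o(A)$. Adding the two bounds, whp
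\[
\log\big(Z_0(n)Z_1(n)\big)\le(b-1)A-\tfrac12\delta(1-\delta)A+o(A)\le\log(\eps/2).
\]
Lemma~\ref{lem:evidence}(c) gives $T^*\le(1+o(1))n$. Letting $\delta\to0$ completes the proof.\hfill$\blacksquare$

\end{document}
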